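\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\dx}{\,\mathrm{d}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corollary}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\title{Short proofs of Monte Carlo and neural network approximation results for elliptic PDEs with drift and killing}
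\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Kleinberg and Kruse (arXiv:2608.09494): expectations of functions of the Brownian exit time and exit point of a convex domain can be approximated uniformly by ReLU networks of polynomial size. Instead of emulating the Walk-on-Spheres algorithm, our network shifts a fixed Brownian path to the starting point and stops it gradually near the boundary. This requires no product networks, no iterated composition and no Lipschitz estimate for the approximation. One hypothesis of the theorem becomes unnecessary, and the depth is only one more than the sum of the depths of the two given networks. Independently, we give a short proof of the uniform Walk-on-Spheres error bound from which the theorem was originally derived.
\end{abstract}

\section{Introduction \& Problem formulation}

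Let $d\in\N$, let $D\subseteq\R^d$ be nonempty, open, bounded and convex, and let $B$ be a standard Brownian motion in $\R^d$ with completed filtration $(\cF_t)_{t\ge0}$. For $x\in D$ put $\tau^x=\inf\{t\ge0\colon x+B_t\in\partial D\}$. The object of this work is the function
\begin{equation}\label{eq:w}
w(x)=\E\Big[h_0(\tau^x,x+B_{\tau^x})+\int_0^{\tau^x}h_1(s,x+B_s)\dx s\Big],\qquad x\in D,
\end{equation}
for bounded Lipschitz functions $h_0,h_1$ on $[0,\infty)\times\ol D$. Up to an explicit exponential factor, solutions of the Dirichlet problem for $\frac12\Delta u+\langle b,\nabla u\rangle-\alpha u+f=0$ have this form. The drift $b\in\R^d$ and the killing rate $\alpha\ge0$ produce the time dependence of $h_0$ and $h_1$ (see \cite[Section~2]{KK}).

The classical method for sampling the exit point is Muller's Walk-on-Spheres algorithm \cite{Muller}. Grohs and Herrmann \cite{GH} emulated it by artificial neural networks (ANNs) and obtained $L^2$-approximations for the Poisson equation. As in earlier work on parabolic equations (see, e.g., \cite{GHJW}), their network is a well-chosen realization of a Monte Carlo estimator. Beznea et al.\ \cite{BCLPZ} obtained uniform approximations. They run a modified walk for $M$ steps, bound its dependence on the starting point with a constant exponential in $M$, and apply Hoeffding's inequality on a correspondingly fine grid.

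The work closest to ours is that of Kleinberg and Kruse \cite{KK}, who extend this approach to \eqref{eq:w}. They prove a uniform error bound for a Walk-on-Spheres estimator with sampled times \cite[Theorem~4.9]{KK} and deduce an ANN approximation theorem for $h_1=0$ \cite[Theorem~5.6]{KK}. In all three papers the steps of the walk depend on the starting point, so the distance network is composed with itself once per step. In \cite{KK} the elapsed time involves squared radii, which also calls for approximate multiplication.

We reprove both theorems of \cite{KK}. As there, a quantity depends \emph{at most polynomially} on $q_1,\dots,q_m\ge0$ if it is a function of these numbers that is bounded by $a(1+q_1+\dots+q_m)^a$ for an absolute constant $a$.

First, and mainly, Theorem~\ref{thm:ANN} contains \cite[Theorem~5.6]{KK} and is proved by a different construction. We cut one Brownian path into steps of length $\delta$ that do not depend on the starting point $x$. Each step is multiplied by a weight that falls from $1$ to $0$ as the path started at $x$ approaches $\partial D$. The steps are constants of the network, so this operation is linear, and all weights are computed in parallel. The output is a convex combination of space-time points visited shortly before the exit. This one fact controls both the bias and the oscillation in $x$.

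The construction borrows three known ideas. Discretizations with bounded increments are standard for diffusions in bounded domains (see, e.g., \cite{MT}). Gradual stopping is used to train networks for optimal stopping in \cite{BCJ} and \cite{RST}; our weights are a variant of the stopping budget in the fuzzy boundary region of \cite{RST}. The passage from finitely many points to all of $D$ is the bracketing argument of empirical process theory (see \cite[Section~2.4]{VW}).

Second, Theorem~\ref{thm:MC} contains \cite[Theorem~4.9]{KK}, with its constants. Here we keep the outline of \cite{BCLPZ,KK}, a bias estimate followed by a grid argument, and shorten its steps. A one-step contraction replaces the moment generating functions of exit times, and the mean of a random Lipschitz constant replaces the tail estimates for the sampled times.

The paper is organized in three further sections. Section~\ref{sec:layer} provides the boundary layer estimate common to both proofs. Section~\ref{sec:MC} treats the Walk-on-Spheres estimator. Section~\ref{sec:ANN} proves the ANN theorem and uses nothing from Section~\ref{sec:MC}.

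\section{A boundary layer estimate}\label{sec:layer}

In this section we show that little happens between the first approach to the boundary and the exit. Throughout the paper let $R=\operatorname{diam}(D)$ and $r(z)=\operatorname{dist}(z,\partial D)$. For $x\in D$ and $a>0$ let
\[
\sigma^x_a=\inf\{t\ge0\colon r(x+B_t)\le a\},
\]
so that $\sigma_a^x\le\tau^x$. Item~\ref{it:time} below, and its proof by a supporting hyperplane, go back to \cite[Lemma~3.2]{GH}.

\begin{lemma}\label{lem:layer}
Let $x\in D$, $a>0$, $\tau=\tau^x$ and $\sigma=\sigma^x_a$. Then
\begin{enumerate}[label=(\roman*)]
\item\label{it:wald} every stopping time $S\le\tau$ satisfies $d\,\E[\tau-S\mid\cF_S]=\E[\|B_\tau-B_S\|^2\mid\cF_S]\le R^2$,
\item\label{it:time} $\E[\tau-\sigma]\le aR$, and
\item\label{it:space} $\E[\sup_{\sigma\le t\le\tau}\|B_t-B_\tau\|]\le4\sqrt{daR}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $e$, the processes $\langle e,B_t\rangle$ and $\langle e,B_t\rangle^2-t$ are martingales. Since $\|B_{t\wedge\tau}\|\le R$, we get $\E[\tau]\le R^2$, and optional stopping applies to both up to time $\tau$. Summing over an orthonormal basis gives the identity in \ref{it:wald}, and $\|B_\tau-B_S\|\le R$ gives the bound.

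Let $p\in\partial D$ be nearest to $x$. A supporting hyperplane at $p$ provides a unit vector $e$ such that $\ell(z)=\langle e,z-p\rangle$ lies in $[0,R]$ for all $z\in\ol D$. Hence
\[
\E[\tau]=\E[\ell(x+B_\tau)^2]-\ell(x)^2\le R\,\E[\ell(x+B_\tau)]=R\,\ell(x)\le R\,r(x).
\]
This holds for every starting point, so the strong Markov property at $\sigma$ yields \ref{it:time}.

Finally, Doob's inequality for the martingale $B_{t\wedge\tau}-B_{t\wedge\sigma}$, together with \ref{it:wald} and \ref{it:time}, shows that $\E[\sup_{\sigma\le t\le\tau}\|B_t-B_\sigma\|^2]\le4daR$. The triangle and Cauchy--Schwarz inequalities give \ref{it:space}.
\end{proof}

Apart from basic facts on martingales and Brownian motion, we quote only two standard forms of Hoeffding's inequality \cite[Sections~2.5 and~2.6]{BLM}. Let each of $W_1,\dots,W_m$ be an average of $n$ i.i.d.\ random variables with values in $[-A,A]$. The $W_j$ need not be independent of each other. Then, for $t>0$,
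\begin{gather}
\Prob[W_j-\E W_j>t]\le\exp\Big(-\frac{nt^2}{2A^2}\Big),\label{eq:hoeffding}\\
\E\Big[\max_{j\le m}|W_j-\E W_j|\Big]\le A\sqrt{\frac{2\log(2m)}{n}}.\label{eq:maximal}
\end{gather}

\section{Error analysis for the Walk-on-Spheres estimator}\label{sec:MC}

In this section we bound the uniform error of the estimator of \cite{KK}, which we first recall. For $i\in\{0,1\}$ let $H_i=\sup|h_i|$ and assume that
\[
|h_i(s,x)-h_i(t,y)|\le L_1^i|s-t|+L_2^i\|x-y\|,\qquad s,t\ge0,\quad x,y\in\ol D.
\]
Let $n,M\in\N$, $\beta\in(0,1]$, $\delta>0$ and $L\ge0$. Let $\bar r$ be an $L$-Lipschitz $(\beta,\delta)$-distance, meaning that $0\le\bar r\le r$ on $D$ and $\bar r\ge\beta r$ wherever $r\ge\delta$. It extends continuously by $0$ to $\partial D$.

Let $\zeta$ be the exit time of $B$ from the unit ball. By optional stopping, the mean exit time from this ball is $(1-\|z\|^2)/d$ when the motion starts at $z$. In particular, $\mu(\cdot)=d\,\E\int_0^\zeta\ind_{\{(s,B_s)\in\,\cdot\,\}}\dx s$ is a probability measure. Let $\xi_k$, $\rho_k$, $(V_k,Y_k)$, $k\in\N$, be independent, with $\xi_k$ uniform on the unit sphere, $\rho_k$ distributed as $\zeta$, and $(V_k,Y_k)\sim\mu$. For $x\in\ol D$ put $(T_0,X_0)=(0,x)$ and
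\begin{gather*}
a_k=\bar r(X_{k-1}),\qquad X_k=X_{k-1}+a_k\xi_k,\qquad T_k=T_{k-1}+a_k^2\rho_k,\\
F(x)=h_0(T_M,X_M)+\frac1d\sum_{k=1}^Ma_k^2\,h_1(T_{k-1}+a_k^2V_k,\,X_{k-1}+a_kY_k).
\end{gather*}
The estimator $\bar w$ is the average of $n$ independent copies of the random function $F$. Note that $|F|\le A:=H_0+MR^2H_1/d$.

\subsection{Bias estimate}

\begin{lemma}\label{lem:bias}
Let $\theta=\beta^2\delta^2/(2R^2)$. Then every $x\in D$ satisfies
\[
|w(x)-\E F(x)|\le\mathcal E:=(L_1^0+H_1)R\delta+L_2^0\sqrt{dR\delta}+\Big(4H_0+\frac{2R^2H_1}{d}\Big)(1+\theta)^{-M}.
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau^x$. Let $S_0=0$ and $S_k=\inf\{t\ge S_{k-1}\colon\|B_t-B_{S_{k-1}}\|\ge\bar r(x+B_{S_{k-1}})\}$. Since $\bar r\le r$, we have $S_k\le\tau$. For every orthogonal matrix $O$, the pair $(\zeta,OB_\zeta)$ has the law of $(\zeta,B_\zeta)$. Averaging over $O$ shows that this is the law of $(\rho_1,\xi_1)$. The strong Markov property and scaling now imply that $(S_k,x+B_{S_k})_k$ has the law of $(T_k,X_k)_k$. With $z=x+B_{S_{k-1}}$, they also imply that
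\[
\E\Big[\int_{S_{k-1}}^{S_k}h_1(s,x+B_s)\dx s\Bigm|\cF_{S_{k-1}}\Big]=\frac{\bar r(z)^2}{d}\int h_1\big(S_{k-1}+\bar r(z)^2v,\,z+\bar r(z)y\big)\,\mu(\mathrm dv,\mathrm dy).
\]
Thus $\E F(x)$ is given by \eqref{eq:w} with $S_M$ in place of $\tau$, and
\begin{equation}\label{eq:bias}
|w(x)-\E F(x)|\le\E\big[|h_0(\tau,x+B_\tau)-h_0(S_M,x+B_{S_M})|+H_1(\tau-S_M)\big].
\end{equation}

Consider the decreasing events $E_k=\{S_k<\sigma^x_\delta\}\in\cF_{S_k}$ and the variables $U_k=2R^2-\|B_{S_k}\|^2\in[R^2,2R^2]$. On $E_{k-1}$ the $k$-th step is centered and has length at least $\beta\delta$, so there
\[
\E[U_k\mid\cF_{S_{k-1}}]\le U_{k-1}-\beta^2\delta^2\le(1-\theta)U_{k-1}\le(1+\theta)^{-1}U_{k-1}.
\]
By induction, $\Prob[E_M]\le R^{-2}\,\E[U_M\ind_{E_M}]\le2(1+\theta)^{-M}$.

By Lemma~\ref{lem:layer}\ref{it:wald}, the event $E_M$ contributes at most $(2H_0+H_1R^2/d)\Prob[E_M]$ to \eqref{eq:bias}. On its complement $S_M\ge\sigma^x_\delta$, so Lemma~\ref{lem:layer}\ref{it:wald} and \ref{it:time} give
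\[
\tfrac1d\,\E[\|B_\tau-B_{S_M}\|^2\ind_{E_M^c}]=\E[(\tau-S_M)\ind_{E_M^c}]\le R\delta.
\]
Hence $E_M^c$ contributes at most $(L_1^0+H_1)R\delta+L_2^0\sqrt{dR\delta}$.
\end{proof}

\subsection{Uniform error bound}

We use the abbreviations
\[
\kappa=\frac{2RH_1+R^2L_2^1}{d},\qquad\nu=\frac{2RL_1^0}{d}+\frac{2MR^3L_1^1}{d^2},\qquad\lambda=L_2^0+M\kappa+M\nu.
\]

\begin{lemma}\label{lem:lip}
There is a random variable $\Lambda\ge0$ with $\E[\Lambda]\le\lambda$ such that $F$ is $(1+L)^M\Lambda$-Lipschitz on $\ol D$.
\end{lemma}

\begin{proof}
Replace the starting point $x$ by $y$, put $u=(1+L)^M\|x-y\|$, and let $k\le M$. For $\|z\|\le1$ the map $p\mapsto p+\bar r(p)z$ sends $\ol D$ to itself and is $(1+L)$-Lipschitz. Therefore each of $X_k$, $X_{k-1}+a_kY_k$ and $a_k$ changes by at most $u$, and $a_k^2$ changes by at most $2Ru$. It follows that $F$ changes by at most $u\Lambda$, where
\[
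\Lambda=L_2^0+2RL_1^0\sum_{k=1}^M\rho_k+M\kappa+\frac{2R^3L_1^1}{d}\sum_{k=1}^M(\rho_1+\dots+\rho_{k-1}+V_k).
\]
It remains to note that $\E[\rho_k]=1/d$ and, by the Markov property at time $s$,
\[
\E[V_k]=d\,\E\int_0^\zeta s\dx s=d\,\E\int_0^\zeta(\zeta-s)\dx s=\E\int_0^\zeta(1-\|B_s\|^2)\dx s\le\frac1d.\qedhere
\]
\end{proof}

In the next theorem, \eqref{eq:KK} is the estimate of \cite[Theorem~4.9]{KK} in our abbreviations. As in \cite{KK}, continuity of $w$ serves only to make the supremum measurable.

\begin{theo}\label{thm:MC}
Assume that $w$ is continuous, let $K\in\N$, and put $Q=KM^2(1+L)^M$. Then
\begin{equation}\label{eq:MC}
\E\Big[\sup_{x\in D}|w(x)-\bar w(x)|\Big]\le\mathcal E+\frac{2\lambda\sqrt d\,R}{KM^2}+A\sqrt{\frac{2(d\log Q+\log2)}{n}}.
\end{equation}
In particular, the left-hand side is at most
\begin{equation}\label{eq:KK}
\begin{split}
\mathcal E&+\Big(L_2^0+\kappa+\frac{2RL_1^0}{d}+\frac{2R^3L_1^1}{d^2}\Big)\frac{\sqrt d\,R}{K}\\
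&+\Big(L_2^0+M\kappa+6\big(1+\log(6nM)\big)M\nu\Big)\frac{\sqrt d\,R}{KM^2}
+\frac{3\sqrt2\,A\big(\sqrt{d\log Q+\log2}+1\big)}{\sqrt n}.
\end{split}
\end{equation}
\end{theo}

\begin{proof}
Enclose $D$ in a cube of side $R$ and cut it into $\lfloor Q\rfloor^d$ equal cubes. Let $\cY$ consist of the nearest-point projections of their centers onto the convex set $\ol D$. The projection is $1$-Lipschitz and $\lfloor Q\rfloor\ge Q/2$, so every point of $D$ is within $\sqrt d\,R/Q$ of $\cY$. Let $\bar\Lambda$ be the average of the $n$ copies of $\Lambda$. Lemmas~\ref{lem:bias} and~\ref{lem:lip} give
\[
\sup_{x\in D}|w(x)-\bar w(x)|\le\mathcal E+(\bar\Lambda+\lambda)\frac{\sqrt d\,R}{KM^2}+\max_{y\in\cY}|\bar w(y)-\E F(y)|.
\]
Taking expectations and using \eqref{eq:maximal} proves \eqref{eq:MC}. The second and third summands of \eqref{eq:KK} are each at least $\lambda\sqrt d\,R/(KM^2)$, and the last summand dominates that of \eqref{eq:MC}.
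\end{proof}

The complexity statement of \cite[Corollary~4.10]{KK} follows.

\begin{corollary}
Let $\eps\in(0,1)$. In Theorem~\ref{thm:MC}, let $\delta$ be the largest number in $(0,1]$ with $\big((L_1^0+H_1)R+L_2^0\sqrt{dR}\big)\sqrt\delta\le\eps/3$. Then $\E[\sup_D|w-\bar w|]\le\eps$ holds for some $n$ and $M$ that depend at most polynomially on $\eps^{-1}$, $d$, $R$, $\beta^{-1}$, $L$, the $H_i$ and the $L^i_j$.
\end{corollary}

\begin{proof}
Choose in turn the least $M$ that makes the last term of $\mathcal E$ at most $\eps/3$, and the least $K$ and $n$ that make the last two terms of \eqref{eq:MC} at most $\eps/6$ each. These numbers are polynomially bounded because $(1+\theta)^M\ge\theta M$ and $\log Q\le K+2M+ML$.
\end{proof}

\section{ANN approximations by gradual stopping}\label{sec:ANN}

In this section we prove the ANN theorem. Section~\ref{sub:notation} fixes notation, Section~\ref{sub:exit} constructs a network that approximates the exit time and exit point along one path, and Section~\ref{sub:main} averages over paths.

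\subsection{ANN notation}\label{sub:notation}

We use the networks and the parameter count of \cite{KK}. An ANN $\Phi$ is a sequence of affine maps $\mathcal A_k\colon\R^{l_{k-1}}\to\R^{l_k}$, $k=1,\dots,\cL(\Phi)$, and $\cL(\Phi)\in\N$ is its depth. Its realization $\cR(\Phi)$ is the composition of these maps, with $z\mapsto z^+=\max\{z,0\}$ applied componentwise between consecutive ones. Its width is $\cW(\Phi)=\max_{k\ge0}l_k$, and its number of parameters is $\cP(\Phi)=\sum_{k\ge1}l_k(l_{k-1}+1)$. Clearly
\begin{equation}\label{eq:size}
\max\{\cL(\Phi),\cW(\Phi)\}\le\cP(\Phi)\le2\,\cL(\Phi)\,\cW(\Phi)^2.
\end{equation}

\subsection{ANN approximations of exit times and exit points}\label{sub:exit}

Let $\delta>0$, and let $\fr$ be an ANN whose realization $\varphi\colon\R^d\to\R$ satisfies $|\varphi-r|\le\delta$ on $D$. Nothing is assumed about $\varphi$ outside $D$. Put
\[
t_0=0,\qquad t_{k+1}=\inf\{t\ge t_k\colon\|B_t-B_{t_k}\|=\delta\},\qquad N=\inf\{k\colon\|B_{t_k}\|>R\}.
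\]
The increments of $(B_{t_k})_k$ are independent, centered and of length $\delta$. Thus $\|B_{t_k}\|^2-k\delta^2$ is a martingale, and $\|B_{t_{k\wedge N}}\|\le R+\delta$ gives
\begin{equation}\label{eq:N}
\E[N]\le(1+R/\delta)^2.
\end{equation}
We discard the null set on which $N$ or some $t_k$ is infinite. For $x\in\R^d$ define
\begin{align}
s_k(x)&=\Big(1-\sum_{j=0}^k\big(5-\delta^{-1}\varphi(x+B_{t_j})\big)^+\Big)^+,\label{eq:s}\\
Z(x)&=(0,x)+\sum_{k=0}^{N-1}s_k(x)\,\big(t_{k+1}-t_k,\;B_{t_{k+1}}-B_{t_k}\big)\in\R\times\R^d.\label{eq:Z}
\end{align}
With $s_{-1}=1$ we have $1=s_{-1}\ge s_0\ge s_1\ge\dots\ge0$. The next lemma locates $Z(x)$ in a single time window for all $x$ near a given point $y$.

\begin{lemma}\label{lem:window}
Let $x,y\in D$ satisfy $\|x-y\|\le\delta$. Then $Z(x)$ is a convex combination of points $(t,x+B_t)\in[0,\infty)\times D$ with $\sigma^y_{7\delta}\le t\le\tau^y$.
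\end{lemma}

\begin{proof}
Let $m=\inf\{k\colon r(y+B_{t_k})\le2\delta\}$. If $j<m$ and $t_j<\tau^y$, then the closed ball of radius $2\delta$ around $y+B_{t_j}$ lies in $D$. This ball contains $y+B_t$ and $x+B_t$ for all $t\in[t_j,t_{j+1}]$. By induction, $t_j<\tau^y$ and $x+B_{t_j}\in D$ for all integers $0\le j\le m$. Since $t_N>\tau^y$, it follows that $m<N$. Since $r$ is $1$-Lipschitz, it also follows that
\[
|\varphi(x+B_{t_j})-r(y+B_{t_j})|\le2\delta,\qquad 0\le j\le m.
\]
In particular $\varphi(x+B_{t_m})\le4\delta$, so $s_k(x)=0$ for all $k\ge m$. Summation by parts turns \eqref{eq:Z} into
\[
Z(x)=\sum_{k=0}^m\big(s_{k-1}(x)-s_k(x)\big)\,(t_k,\,x+B_{t_k}).
\]
The coefficients are nonnegative and sum to $1$. If $k\le m$ and $t_k<\sigma^y_{7\delta}$, then $\varphi(x+B_{t_j})>5\delta$ for all $j\le k$. In that case $s_{k-1}(x)=s_k(x)=1$, and the $k$-th coefficient vanishes.
\end{proof}

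Once the path is fixed, \eqref{eq:s} and \eqref{eq:Z} describe a network exactly.

\begin{lemma}\label{lem:network}
Let $(Z_i,N_i)$, $i=1,\dots,n$, be the values of $(Z,N)$ for $n$ fixed paths, and put $P=N_1+\dots+N_n$. Let $\fh$ be an ANN with realization $h\colon\R^{d+1}\to\R$. Then $\frac1n\sum_{i=1}^nh\circ Z_i$ is the realization of an ANN $\Psi$ with
\[
\cL(\Psi)=\cL(\fr)+\cL(\fh)+1\qquad\text{and}\qquad\cW(\Psi)\le3P\max\{\cW(\fr),\cW(\fh)\}.
\]
\end{lemma}

\begin{proof}
Run $P$ copies of $\fr$ in parallel, one for each path $i$ and each $j<N_i$, and absorb the shifts $B_{t_j}$ into their first affine maps. After an affine change of the outputs, hidden layer number $\cL(\fr)$ holds the $P$ inner positive parts in \eqref{eq:s}. The next hidden layer holds the $P$ weights $s_k(x)$. Carry $x=x^+-(-x)^+$ through these layers with $2d$ further neurons in each. By \eqref{eq:Z}, every $Z_i(x)$ is an affine function of the last of these layers. Append $n$ parallel copies of $\fh$, absorbing these affine functions into their first affine maps and the average into the last. The depth is as stated. The width bound follows from $d\le\cW(\fr)$ and $n\le P$.
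\end{proof}

\subsection{ANN approximations of the expectation}\label{sub:main}

The following is \cite[Theorem~5.6]{KK}, with an explicit exponent and depth and with fewer hypotheses (see Remark~\ref{rem:end}).

\begin{theo}\label{thm:ANN}
Let $d\in\N$, let $D\subseteq\R^d$ be nonempty, open, bounded and convex, and let $L_1,L_2,C\ge0$. Let $\eta\ge0$ be an absolute constant. Let $\fh$ be an ANN whose realization $h\colon\R^{d+1}\to\R$ satisfies $\|h\|_\infty:=\sup_{[0,\infty)\times\ol D}|h|<\infty$ and
\[
|h(s,x)-h(t,y)|\le L_1|s-t|+L_2\|x-y\|,\qquad s,t\ge0,\quad x,y\in\ol D.
\]
Let $w(x)=\E[h(\tau^x,x+B_{\tau^x})]$ for $x\in D$. For every $\delta\in(0,1)$ let $\fr_\delta$ be an ANN with $\cR(\fr_\delta)\colon\R^d\to\R$ such that
\[
\cP(\fr_\delta)\le C\delta^{-\eta}\qquad\text{and}\qquad\sup_{x\in D}|\cR(\fr_\delta)(x)-r(x)|\le\delta.
\]
Then there is a constant $c$, depending only and at most polynomially on $d$, $\operatorname{diam}(D)$, $\|h\|_\infty$, $L_1$, $L_2$, $\cP(\fh)$ and $C$, such that for every $\eps\in(0,1)$ some ANN $\Psi_\eps$ satisfies
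\[
\sup_{x\in D}|w(x)-\cR(\Psi_\eps)(x)|\le\eps\qquad\text{and}\qquad\cP(\Psi_\eps)\le c\,\eps^{-14-6\eta}.
\]
Moreover, $\cL(\Psi_\eps)=\cL(\fr_\delta)+\cL(\fh)+1$ for the $\delta$ given in \eqref{eq:delta}.
\end{theo}

\begin{proof}
Put $H=1+\|h\|_\infty$ and
\begin{equation}\label{eq:delta}
\Gamma=1+7L_1R+L_2\big(1+4\sqrt{7dR}\big),\qquad\delta=\Big(\frac{\eps}{4\Gamma}\Big)^2\in(0,1).
\end{equation}
Construct $Z$ from $\fr=\fr_\delta$, and let $f=h\circ Z$.

\emph{Step 1: brackets.} Let $x,y\in D$ with $\|x-y\|\le\delta$. By Lemma~\ref{lem:window} and the convexity of $D$, we have $Z(x)\in[0,\infty)\times D$. Hence $|f(x)|\le H$ and, by the same lemma,
\begin{equation}\label{eq:G}
|f(x)-h(\tau^y,y+B_{\tau^y})|\le G^y:=L_1(\tau^y-\sigma^y_{7\delta})+L_2\Big(\delta+\sup_{\sigma^y_{7\delta}\le t\le\tau^y}\|B_t-B_{\tau^y}\|\Big).
\end{equation}
Lemma~\ref{lem:layer} gives $\E[G^y]\le\Gamma\sqrt\delta=\eps/4$. Let $f^y_-$ and $f^y_+$ be the infimum and the supremum of $f(x)$ over all $x\in D$ with $\|x-y\|\le\delta$. They are measurable because $f$ is continuous in $x$. We use \eqref{eq:G} once with $y=x$, and once to see that $f^y_+-f^y_-\le2G^y$. This yields
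\begin{equation}\label{eq:bracket}
|\E f(x)-w(x)|\le\eps/4\qquad\text{and}\qquad\E f^y_+-\E f^y_-\le\eps/2\qquad\text{for all }x,y\in D.
\end{equation}

\emph{Step 2: choice of the paths.} Let $\cY\subseteq D$ be a maximal set of points at mutual distances greater than $\delta$. Every point of $D$ is within $\delta$ of $\cY$. The balls of radius $\delta/2$ around the points of $\cY$ are disjoint and lie in a ball of radius $R+\delta/2$, so $|\cY|\le(1+2R/\delta)^d$. Take
\[
n=\big\lceil32H^2\eps^{-2}\log(8|\cY|)\big\rceil
\]
independent Brownian paths, and mark the associated objects with an index $i$. By \eqref{eq:hoeffding}, each of the $2|\cY|$ inequalities
\begin{equation}\label{eq:good}
\frac1n\sum_{i=1}^nf^y_{i,+}\le\E f^y_++\frac\eps4,\qquad\frac1n\sum_{i=1}^nf^y_{i,-}\ge\E f^y_--\frac\eps4,\qquad y\in\cY,
\end{equation}
fails with probability at most $1/(8|\cY|)$. By \eqref{eq:N} and Markov's inequality, the bound
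\begin{equation}\label{eq:P}
P=N_1+\dots+N_n\le2n(1+R/\delta)^2
\end{equation}
fails with probability at most $1/2$. Since $\frac14+\frac12<1$, we can fix $n$ paths satisfying \eqref{eq:good} and \eqref{eq:P}. Let $\Psi_\eps$ be the ANN that Lemma~\ref{lem:network} associates with them.

Given $x\in D$, choose $y\in\cY$ with $\|x-y\|\le\delta$. By \eqref{eq:good}, the number $\cR(\Psi_\eps)(x)=\frac1n\sum_if_i(x)$ is within $\eps/4$ of the interval $[\E f^y_-,\E f^y_+]$. This interval contains $\E f(x)$, so \eqref{eq:bracket} gives
\[
|\cR(\Psi_\eps)(x)-w(x)|\le\frac\eps4+\frac\eps2+\frac\eps4=\eps.
\]

\emph{Step 3: size.} Put $p=1+\cP(\fh)+C\delta^{-\eta}$. Lemma~\ref{lem:network} and \eqref{eq:size} show that $\cP(\Psi_\eps)\le18P^2p^3$. We have $\delta^{-1}=16\Gamma^2\eps^{-2}$, and $\log(1+u)\le\sqrt u$ gives $\log|\cY|\le4d\Gamma\sqrt{2R}\,\eps^{-1}$. Consequently,
\[
n\le c_1\eps^{-3},\qquad P\le c_2\eps^{-7},\qquad p\le c_3\eps^{-2\eta},
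\]
where
\[
c_1=1+32H^2\big(3+4d\Gamma\sqrt{2R}\big),\quad c_2=2c_1(1+16\Gamma^2R)^2,\quad c_3=1+\cP(\fh)+C(4\Gamma)^{2\eta}.
\]
The theorem follows with $c=18c_2^2c_3^3$.
\end{proof}

\begin{remark}\label{rem:end}
We close by comparing Theorem~\ref{thm:ANN} with the earlier results.
\begin{enumerate}[label=(\roman*)]
\item In \cite[Theorem~5.6]{KK} the functions $\cR(\fr_\delta)$ are also required to be $C$-Lipschitz on $D$, and $w$ is assumed to be continuous. Neither assumption is used above. The Lipschitz assumption disappears because the bound in \eqref{eq:G} does not depend on how $Z(x)$ moves within its window.
\item The network in \cite{KK} applies the distance network once per step of the walk, in series, so its depth grows as $\eps\to0$. Here all copies act in parallel. If $r$ is itself realized on $D$ by an ANN, as it is for a convex polytope, then the depth of $\Psi_\eps$ can be taken independent of $\eps$.
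\item We have not optimized the exponent $14+6\eta$, and $\cP$ counts zero weights as well. For the Poisson equation on convex domains, \cite{BCLPZ} gives a much better dependence on $\eps$ for the number of nonzero weights.
\end{enumerate}
\end{remark}

\begin{thebibliography}{10}

\bibitem{BCJ}
S.~Becker, P.~Cheridito, and A.~Jentzen.
Deep optimal stopping.
\emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1804.05394.

\bibitem{BCLPZ}
L.~Beznea, I.~C\^impean, O.~Lupa\c{s}cu-Stamate, I.~Popescu, and A.~Zarnescu.
From Monte Carlo to neural networks approximations of boundary value problems.
arXiv:2209.01432, 2022.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{GH}
P.~Grohs and L.~Herrmann.
Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions.
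\emph{IMA J. Numer. Anal.}, 42, 2022. arXiv:2007.05384.

\bibitem{GHJW}
P.~Grohs, F.~Hornung, A.~Jentzen, and P.~von Wurstemberger.
A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations.
\emph{Mem. Amer. Math. Soc.}, 284, 2023.

\bibitem{KK}
K.~Kleinberg and T.~Kruse.
Walk-on-Spheres Monte Carlo and deep neural network approximations of elliptic PDEs with drift and killing.
arXiv:2608.09494, 2026.

\bibitem{MT}
G.~N. Milstein and M.~V. Tretyakov.
Simulation of a space-time bounded diffusion.
\emph{Ann. Appl. Probab.}, 9(3):732--779, 1999.

\bibitem{Muller}
M.~E. Muller.
Some continuous Monte Carlo methods for the Dirichlet problem.
\emph{Ann. Math. Statist.}, 27:569--589, 1956.

\bibitem{RST}
A.~M. Reppen, H.~M. Soner, and V.~Tissot-Daguette.
Neural optimal stopping boundary.
arXiv:2205.04595, 2022.

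\bibitem{VW}
A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}.
Springer, 1996.

\end{thebibliography}

\end{document}
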